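\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Retrials with Limited Availability: Erlang's Ideal Grading, Blocking Bounds, and When Uniform Sampling Is Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study loss systems with $N$ identical servers of capacity $C$, Poisson arrivals and exponential service times. Each job may use only its own set of $d$ servers, probes them in random order, and joins the first one that is not full. We ask which distribution of these sets minimizes blocking.

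For $C=1$, the uniform distribution is Erlang's ideal grading. We prove that its mean-field blocking probability is a lower bound for every finite system with the same load per server, and that the ideal grading is within $\binom d2/N$ of the optimum. At finite $N$ and for $d\ge2$, it is strictly better than every other system that loads all $(d-1)$-sets of servers equally (for $d=2$, every other regular graph). It is also strictly better than every system that covers the servers with fewer than $\gamma N^2$ sets, where $\gamma>0$ depends on $d$ and the load.

For large $C$ the conclusion can be reversed. We find the optimal exponential decay rate of the blocking probability as $C\to\infty$, for fixed $d\ge2$ and fixed utilization below one. Uniform sampling misses this rate at every utilization in $(1/2,1)$, by a factor that tends to $d$ at critical load. For $d=2$ we determine the infimum of the blocking probability over all finite systems, for every $C$ and every load. If instead each job draws its probes independently from its own distribution, uniform sampling is asymptotically optimal as $N\to\infty$ for all $C$ and $d$.
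\end{abstract}

\section{Introduction}

In many loss systems a job can be served by only a few of the servers: a call reaches only some trunks, and a video is stored on only some disks. The designer then makes two decisions: (i) which sets of servers are offered to the jobs; and (ii) how a job chooses within its set. This paper is about the first decision, when the second is made by random retrials.

The starting point is the retrial-of-$d$ policy of Cuesta, Jonckheere, Prabhu and Brun \cite{CJPB}. A job probes up to $d$ uniformly sampled servers of capacity $C$ and joins the first one that is not full. They prove that, with load $\lambda$ per server, the blocking probability converges as $N\to\infty$ to $\pi_C^d$, where $\pi_C$ is the unique solution in $[0,1]$ of
\begin{equation}\label{fp}
\pi_C=Erl_C\bigl(\lambda g(\pi_C)\bigr),\qquad g(p)=1+p+\dots+p^{d-1},
\end{equation}
and $Erl_C$ is the Erlang loss function. We keep their Poisson arrivals, exponential services and random probing order, and we allow the set of $d$ servers to have any distribution. Can any such system have blocking below $\pi_C^d$?

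For $C=1$ this is an old question. In telephony such a system is a \emph{grading with random hunting}, and the uniform one is Erlang's \emph{ideal grading} \cite{BHJ,Syski}. It is customarily described as optimal under random hunting (see e.g.\ \cite{Iversen}), but we know of no proof. For video-on-demand systems, where the policy is called repeated random trials \cite{Guo1}, Guo et al.\ \cite{Guo2} conjectured that balancing the traffic over the groups of disks gives a lower bound on blocking. Cardinaels, Borst and van Leeuwaarden \cite{CBL} conjectured that uniform sampling of pairs is optimal for redundancy scheduling, and obtained results for four servers and in light traffic.

A different line of work gives conditions under which a large constrained system behaves like the uniform one \cite{BMW,RM}. Such results do not exclude a better system, and they do not cover sparse systems, where neighboring servers remain dependent. Bounds for a particular overflow structure, with two layers, are given in \cite{JL}.

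Our first contribution concerns $C=1$. If jobs with set $S$ arrive at rate $\lambda_S$ and are blocked with probability $b_S$, then in every finite system
\[
\sum_S\lambda_S\,\frac{1-b_S}{b_S^{1/|S|}}\le N
\]
(Theorem~\ref{thm_unit}). The inequality is asymptotically sharp. It implies that no grading with sets of size $d$ has blocking below $\pi_1^d$, and that the ideal grading is within $\binom d2/N$ of the optimum. Theorem~\ref{thm_exact} removes the error term for two families of competitors: those that load all $(d-1)$-sets equally, and those that use fewer than a constant times $N^2$ sets. In particular, for $d=2$, the complete graph is the unique best regular graph for every $N$ and every load. When $C=1$, retrial-of-$d$ and power-of-$d$ coincide, so these results apply to both.

Our second contribution shows that this principle fails for large capacities. As $C\to\infty$ with $\lambda/C<1$ and $d$ fixed, we compute the optimal blocking exponent (Theorem~\ref{thm_exp}). Uniform sampling attains it when $\lambda/C\le1/4$ and misses it when $\lambda/C>1/2$. Close to critical load, it is best to give each job one lightly loaded server and $d-1$ nearly saturated ones, and $d$ probes are then worth almost $d^2$ uniform probes. For $d=2$ we find the exact infimum over all finite systems, for every $C$ and $\lambda$ (Theorem~\ref{thm_two}). The gain disappears if each job draws its probes independently from its own distribution: $\pi_C^d$ is then a lower bound for all $N$, $C$ and $d$ (Theorem~\ref{thm_repl}).

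Two questions remain open: whether the ideal grading is exactly optimal among \emph{all} gradings with $C=1$ and a given $N$, and the exact infimum when both $C\ge2$ and $d\ge3$.

The lower bounds start from Harris' correlation inequality \cite{Harris}, whose use for one-sided bounds is familiar from epidemic models \cite{Donnelly}. That inequality does not settle the problem directly, because the servers of a set may be unequally loaded and their shares of its traffic depend on their joint law. For $C=1$ we deal with this through an inequality for associated indicators, Proposition~\ref{prop_key}. Our constructions take one server from each of $d$ pools, as in V\"ocking's scheme \cite{Vocking}. Here the probing order stays symmetric, and only the pool sizes differ.

\subsection*{Organization}
Section~\ref{sec_model} defines the systems. Section~\ref{sec_assoc} gives the basic estimates and treats sampling with replacement. Section~\ref{sec_unit} deals with $C=1$ and Section~\ref{sec_general} with general capacities. Section~\ref{sec_num} evaluates the gain over uniform sampling. The auxiliary lemmas are proved in Section~\ref{sec_proofs}.

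\section{Description of the model}\label{sec_model}

There are $N$ servers, each able to hold $C$ jobs, and no queues. Service times are independent and exponential with mean $1$. Jobs arrive as a Poisson process of total rate $A$. Each job brings an independent random sequence of servers, drawn from a finitely supported law. It joins the first server of the sequence that is not full, and is lost if there is none. We consider two kinds of laws.

\begin{definition}
In a \emph{grading}, jobs with set $S\subseteq\{1,\dots,N\}$, $S\neq\emptyset$, arrive at rate $\lambda_S\ge0$, with $\sum_S\lambda_S=A$, and probe $S$ in uniformly random order. It is a \emph{$d$-grading} if $\lambda_S>0$ only for $|S|=d$. The \emph{ideal grading} has $\lambda_S=A/\binom Nd$ for all $S$ of size $d$.

In a \emph{system with replacement}, each job has one of finitely many classes, and makes $d$ independent probes from a distribution on the servers that depends on its class.
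\end{definition}

Servers that are never probed can be deleted, and we assume that there are none. The vector of occupancies is then an irreducible Markov chain on $\{0,\dots,C\}^N$. We write $\mathcal L$ for its generator, $X$ for a stationary state and $B$ for the stationary blocking probability. Set $\eta_i=\mathbf 1\{X_i=C\}$ and $\eta_U=\prod_{i\in U}\eta_i$. The quantity of interest is
\[
B^*_{C,d}(\lambda)=\inf\{B:\ d\text{-gradings of any finite size with } A\ge N\lambda\}.
\]

Let $r_i(x)$ be the rate at which server $i$ is probed in state $x$. It is nondecreasing in $x$. The chain jumps from $x$ to $x+e_i$ at rate $r_i(x)\mathbf 1\{x_i<C\}$, and to $x-e_i$ at rate $x_i$. Hence
\begin{equation}\label{balance}
(k+1)\,\Prob(X_i=k+1)=\E[r_i(X);X_i=k],\qquad 0\le k<C.
\end{equation}
We put
\[
p_i=\E\eta_i,\qquad y_i=\E X_i,\qquad R_i=\E r_i(X),\qquad q_i=1-y_i/R_i .
\]
By \eqref{balance}, $q_i=\E[r_i(X)\eta_i]/R_i$ is the fraction of the probes to $i$ that fail. Both $p_i$ and $q_i$ lie in $(0,1)$, and $\sum_iy_i=A(1-B)$.

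In a grading, summing over the set $U$ of servers that precede $i$ in the probing order gives
\begin{equation}\label{rate}
r_i(X)=\sum_{S\ni i}\lambda_S\sum_{U\subseteq S\setminus\{i\}}\frac{\eta_U}{|S|\binom{|S|-1}{|U|}} .
\end{equation}
Let $b_S=\E\eta_S$, so that $AB=\sum_S\lambda_Sb_S$. A job joins a uniformly chosen non-full server of its set. If $\phi_{S,i}$ is the stationary probability that a job with set $S$ joins $i$, then
\begin{equation}\label{flow}
y_i=\sum_{S\ni i}\lambda_S\phi_{S,i},\qquad \phi_{S,i}\ge\frac{1-p_i}{|S|}.
\end{equation}
We also write $D_i=\sum_{S\ni i}\lambda_S$. In a $d$-grading, $D_i/d\le r_i\le D_i$.

Finally, let
\[
Erl_C(x)=\frac{x^C/C!}{\sum_{k=0}^Cx^k/k!},\qquad Y(x)=x\bigl(1-Erl_C(x)\bigr),
\]
and let $\Lambda:(0,1)\to(0,\infty)$ be the inverse of $Erl_C$. The function $Y$ is the mean of a truncated Poisson law, so it increases strictly from $0$ to $C$. It is also concave \cite{Harel}.

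\section{Association and sampling with replacement}\label{sec_assoc}

A random vector is \emph{associated} if any two coordinatewise nondecreasing functions of it have nonnegative covariance. The next three lemmas hold for both kinds of systems. Their proofs are in Section~\ref{sec_proofs}.

\begin{lemma}\label{lem_assoc}
The stationary state $X$ is associated.
\end{lemma}

\begin{lemma}\label{lem_server}
For each server, $p_i\le q_i$ and $y_i\le Y(R_i)$. The second inequality is equivalent to $Erl_C(R_i)\le q_i$, and to $R_i\le\Lambda(q_i)$.
\end{lemma}

\begin{lemma}\label{lem_var}
If $|f(x+e_i)-f(x)|\le1$ for all $x$ and $i$, then $\Var f(X)\le\sum_iy_i$.
\end{lemma}

\begin{theorem}\label{thm_repl}
For all $N,C,d\ge1$, every system with replacement with $A\ge N\lambda$ has $B\ge\pi_C^d$, where $\pi_C$ is given by \eqref{fp}.
\end{theorem}

\begin{proof}
Let $\xi$ be the mass that the probing distribution of an arriving job gives to the full servers, and let $p=B^{1/d}$. Then $\E\xi^d=p^d$, so $\E\xi^j\le p^j$ for $j\le d$. The total probing rate is therefore $\sum_iR_i=A\,\E g(\xi)\le Ag(p)$. By Lemma~\ref{lem_server} and the concavity of $Y$,
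\[
A(1-p)g(p)=\sum_iy_i\le N\,Y\Bigl(\frac AN g(p)\Bigr)\le Ag(p)\bigl(1-Erl_C(\lambda g(p))\bigr).
\]
Thus $t\mapsto Erl_C(\lambda g(t))-t$ is nonpositive at $p$. It is positive at $0$, and its only zero is $\pi_C$ \cite[Proposition 1]{CJPB}. Hence $p\ge\pi_C$.
\end{proof}

Uniform sampling approaches this bound as $N\to\infty$, by \cite[Proposition 3]{CJPB}. The argument does not extend to gradings, where the mean number of probes per job can exceed $g(B^{1/d})$.

\section{Comparison against Erlang's ideal grading}\label{sec_unit}

In this section $C=1$, so $y_i=p_i$ and \eqref{fp} reads $\pi_1=\lambda(1-\pi_1^d)$. Define
\[
\nu_d(b)=(1-b)\,b^{-1/d},\qquad 0<b<1 .
\]
This function is strictly decreasing and strictly convex, and $\nu_d(\pi_1^d)=1/\lambda$. Let $B_{\rm id}$ be the blocking probability of the ideal grading with $A=N\lambda$.

\begin{theorem}\label{thm_unit}
Let $C=1$. Every grading satisfies
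\begin{equation}\label{capacity}
\sum_S\lambda_S\,\nu_{|S|}(b_S)\le N .
\end{equation}
Every $d$-grading with $A\ge N\lambda$ has $B\ge\pi_1^d$, whereas $B_{\rm id}\le\pi_1^d+\binom d2/N$. In particular, $B^*_{1,d}(\lambda)=\pi_1^d$.
\end{theorem}

\subsection{An inequality for associated indicators}

The proof of Theorem~\ref{thm_unit} rests on the following statement, in which the dynamics play no role.

\begin{prop}\label{prop_key}
Let $(\eta_1,\dots,\eta_d)$ be an associated vector in $\{0,1\}^d$ with $p_i=\E\eta_i\in(0,1)$. Let $I=\{i:\eta_i=0\}$ and $b=\Prob(I=\emptyset)$. Then
\[
\E\Bigl[\frac1{|I|}\sum_{i\in I}\frac1{p_i};\ I\ne\emptyset\Bigr]\ge\nu_d(b).
\]
\end{prop}

We first replace the uniform choice of an element of $I$ by a race between suitable clocks, for which association gives a sharp bound. We then compare the two ways of choosing.

\begin{proof}
By association, $b\ge\prod_ip_i>0$. Put $\ell_i=-\log p_i$ and $\ell=-\log b$. Let $\tau_1,\dots,\tau_d$ be independent of each other and of $\eta$, with
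\[
\Prob(\tau_i>s)=G_i(s)=\frac{p_i^s-p_i}{1-p_i},\qquad 0\le s\le1 .
\]
On $\{I\ne\emptyset\}$, let $W$ be the element of $I$ with the smallest $\tau_i$. For $\mathbf s\in[0,1]^d$, set
\[
f_i(s)=G_i(s)+(1-G_i(s))\eta_i,\qquad Q(\mathbf s)=\E\prod_if_i(s_i).
\]
Each $f_i(s)$ is nonnegative and nondecreasing in $\eta_i$, with $f_i(0)=1$ and $f_i(1)=\eta_i$. Also $b\le Q\le1$.

\emph{Step 1: $Q$ is supermultiplicative.} Fix $i$ and let $F=\prod_{j\ne i}f_j(s_j)$. Substituting the definition of $G_i$ gives
\begin{equation}\label{Qform}
Q(\mathbf s)=\frac{\E[(1-\eta_i)F]}{1-p_i}\,p_i^{s_i}+\beta_i,\qquad \beta_i=\frac{\Cov(\eta_i,F)}{1-p_i}\ge0 .
\end{equation}
Neither $F$ nor $\beta_i$ depends on $s_i$. So $\log Q$ is convex in each coordinate separately.

Fix $\mathbf v\in[0,1]^d$. The function $\log Q(\mathbf s)+\log Q(\mathbf v-\mathbf s)$ is separately convex on the box $\mathbf 0\le\mathbf s\le\mathbf v$, so it is maximal at a vertex. At a vertex, for some set $U$,
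\[
Q(\mathbf s)Q(\mathbf v-\mathbf s)=\E\prod_{i\in U}f_i(v_i)\cdot\E\prod_{i\notin U}f_i(v_i)\le Q(\mathbf v)
\]
by association. Hence $Q(\mathbf s)Q(\mathbf v-\mathbf s)\le Q(\mathbf v)$ on the whole box.

\emph{Step 2: an integral bound.} From now on $Q$ and $\beta_i$ are evaluated on the diagonal $\mathbf s=(s,\dots,s)$. Let $h(s)=-\log Q(s)-\ell s$ and $H(x)=\int_0^xh$. By Step 1, $h$ is subadditive, and $h(1)=0$. Therefore
\[
2H(x)=\int_0^x\bigl(h(s)+h(x-s)\bigr)\,ds\ge xh(x).
\]
This shows that $H(1)\ge0$ and that $H(x)/x^2$ is nonincreasing. So $H\ge0$ on $[0,1]$. As $Q$ is nonincreasing, $\int_0^1Qh=Q(1)H(1)-\int_0^1Q'H\ge0$. Since $e^{-\ell s}=Qe^h\ge Q+Qh$, we obtain
\begin{equation}\label{intQ}
\int_0^1Q(s)\,ds\le\int_0^1e^{-\ell s}\,ds=\frac{1-b}{\ell}\le1 .
\end{equation}

\emph{Step 3: the winner of the race.} Let $\psi_i=\Prob(I\ne\emptyset,W=i)$, so that $\sum_i\psi_i=1-b$. Conditioning on $\tau_i$ and using \eqref{Qform},
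\[
\psi_i=-\int_0^1\partial_iQ(s,\dots,s)\,ds=\ell_i\int_0^1Q-\ell_i\int_0^1\beta_i .
\]
By \eqref{intQ}, $\ell_i\ge\frac{\ell}{1-b}\psi_i+\ell_i\int_0^1\beta_i$. We multiply by $\psi_i$, sum over $i$, and use $\ell\ge1-b$ to get
\begin{equation}\label{race}
\sum_i\psi_i\ell_i\ge\frac{(1-b)\ell}d+\sigma,\qquad
\sigma=\sum_i\Bigl(\psi_i-\frac{1-b}d\Bigr)^2+\sum_i\psi_i\ell_i\int_0^1\beta_i\ \ge0 .
\end{equation}

\emph{Step 4: back to the uniform choice.} For $I\ne\emptyset$, let $L=\log\bigl(|I|^{-1}\sum_{i\in I}e^{\ell_i}\bigr)>0$. We claim that
\begin{equation}\label{compare}
\E[\ell_W\mid I]\le L .
\end{equation}
Let $w(x)=x/(1-e^{-x})$ and $w(0)=1$. The hazard rate of $\tau_i$ at $s$ is $w(\theta\ell_i)/\theta$, where $\theta=1-s$. So, given $I$ and $\min_{i\in I}\tau_i=s$, the winner is $i\in I$ with probability proportional to $w(\theta\ell_i)$.

The function $\log w$ vanishes at $0$, has slope $1/2$ there, and is increasing. It is concave, since $(\log w)''=-x^{-2}+(2\sinh(x/2))^{-2}<0$. Hence, for $x,x'>0$,
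\[
w(x+x')\le w(x)w(x'),\qquad w(x)\le e^{x/2}\le\frac{e^x-1}x .
\]
These inequalities imply
\begin{equation}\label{tangent}
(\ell_i-L)\,w(\theta\ell_i)\le w(\theta L)\,\bigl(e^{\ell_i-L}-1\bigr).
\end{equation}
Indeed, if $x=\ell_i-L>0$, then $w(\theta\ell_i)\le w(\theta L)w(x)\le w(\theta L)(e^x-1)/x$. If $x=L-\ell_i>0$, then $w(\theta L)\le w(\theta\ell_i)w(x)$, that is, $xw(\theta\ell_i)\ge w(\theta L)(1-e^{-x})$. By the definition of $L$, the right side of \eqref{tangent} sums to zero over $i\in I$. This proves \eqref{compare}.

Finally, Jensen's inequality, \eqref{compare} and \eqref{race} give
\begin{equation}\label{refined}
\E[e^L;I\ne\emptyset]\ge(1-b)\exp\Bigl(\frac\ell d+\frac\sigma{1-b}\Bigr)\ge\nu_d(b)+\sigma .
\end{equation}
The left side is the expectation in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_unit}]
By \eqref{flow} with $y_i=p_i$,
\begin{equation}\label{count}
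N=\sum_S\lambda_S\sum_{i\in S}\frac{\phi_{S,i}}{p_i}.
\end{equation}
The inner sum is the expectation in Proposition~\ref{prop_key} for $(\eta_i)_{i\in S}$, which is associated by Lemma~\ref{lem_assoc}. This proves \eqref{capacity}. For a $d$-grading, convexity gives $\nu_d(B)\le N/A\le\nu_d(\pi_1^d)$, so $B\ge\pi_1^d$.

In the ideal grading, let $\xi$ be the fraction of busy servers. Then $\E\xi=\lambda(1-B_{\rm id})\le\lambda(1-\pi_1^d)=\pi_1$, and $\Var\xi\le1/N$ by Lemma~\ref{lem_var}. By Taylor's formula,
\[
B_{\rm id}=\E\binom{N\xi}d\Big/\binom Nd\le\E\xi^d\le(\E\xi)^d+\binom d2\Var\xi\le\pi_1^d+\binom d2\frac1N.\qedhere
\]
\end{proof}

\begin{remark}\rm
Inequality \eqref{capacity} is asymptotically sharp for mixed set sizes too. Suppose that a fraction $a_k$ of the traffic has sets of size $d_k$ and a blocking target $b_k\in(0,1)$. Give each class its own servers, arranged as in Lemma~\ref{lem_pools} below with all $q_j=b_k^{1/d_k}$. As $A\to\infty$, the blocking probabilities tend to the targets and $N/A\to\sum_ka_k\nu_{d_k}(b_k)$.
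\end{remark}

\subsection{Exact comparison for finite $N$}

Call a $d$-grading \emph{balanced} if $\sum_{S\supseteq U}\lambda_S$ is the same for all sets $U$ of size $d-1$. For $d=2$, the balanced gradings are the weighted regular graphs.

\begin{theorem}\label{thm_exact}
Let $C=1$ and $N\ge d\ge2$, and consider a $d$-grading with $A=N\lambda$.
\begin{enumerate}
\item[(a)] If it is balanced, then $B\ge B_{\rm id}$, with equality only for the ideal grading.
\item[(b)] If $M$ sets have positive rate, then $B\ge\pi_1^d+\gamma N/M$, where $\gamma>0$ depends only on $d$ and $\lambda$. In particular, $B>B_{\rm id}$ whenever $M<\gamma N^2/\binom d2$.
\end{enumerate}
\end{theorem}

For (a) we compare generators through a Poisson equation, as in Stein's method for mean-field models \cite{Gast}. A second Poisson equation then turns the difference into a sum of squares. We need the following lemma, proved in Section~\ref{sec_proofs}.

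\begin{lemma}\label{lem_bd}
On $\{k_0,\dots,k_1\}$, let $\alpha_k,\delta_k\ge0$ with $\alpha_{k_1}=\delta_{k_0}=0$. Let $\kappa_k>0$ be nondecreasing and $f_k>0$ nonincreasing. Then
\[
\alpha_k(u_{k+1}-u_k)+\delta_k(u_{k-1}-u_k)-\kappa_ku_k=-f_k
\]
has a unique solution, and it is positive and nonincreasing.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_exact}(a)]
We identify a state $x$ with its set of busy servers, and write $k=|x|$ and $K=|X|$. Let $\tilde\lambda_S=\lambda_S-A/\binom Nd$. Balance gives $\sum_{S\supseteq U}\tilde\lambda_S=0$ for $|U|=d-1$, and hence for $|U|\le d-1$. Put
\[
Z(x)=\sum_{S\subseteq x}\tilde\lambda_S,\qquad z_i(x)=Z(x\cup\{i\})-Z(x)\quad(i\notin x).
\]
Clearly $Z(x)=0$ if $k<d$. Inclusion--exclusion over the idle servers shows that $Z(x)=0$ also if $k>N-d$. If $N<2d$, then $Z\equiv0$ and the grading is ideal, so we assume $N\ge2d$.

Let $\rho_k$ be the probing rate of an idle server in the ideal grading when $k$ servers are busy. It is nondecreasing in $k$, and $a_k:=(N-k)\rho_k=A\bigl(1-\binom kd/\binom Nd\bigr)$, with $a_N=0$. We have
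\begin{equation}\label{ident}
r_i(x)=\rho_k+\frac{z_i(x)}d\ \ (i\notin x),\qquad \sum_{i\notin x}z_i(x)=-dZ(x),\qquad \sum_{i\in x}Z(x\setminus\{i\})=(k-d)Z(x).
\end{equation}
The first identity holds because the terms of \eqref{rate} with $|U|\le d-2$ add up to the same value as in the ideal grading. The second follows by summing $\sum_{S\supseteq U}\tilde\lambda_S=0$ over the $(d-1)$-subsets $U$ of $x$. The third holds because each $S\subseteq x$ is counted $k-d$ times. In particular, the total admission rate in state $x$ is $a_k-Z(x)$.

In the ideal grading, $K$ is a birth--death chain with rates $a_k$ and $k$, and with mean $\bar K=A(1-B_{\rm id})$. Let $v$ solve its Poisson equation
\[
a_k\omega_k-k\omega_{k-1}=\bar K-k,\qquad \omega_k=v(k+1)-v(k).
\]
In the given grading, $\mathcal L[v(|x|)]=\bar K-k-\omega_kZ(x)$. Taking stationary expectations,
\begin{equation}\label{stein}
A(B-B_{\rm id})=\bar K-\E K=\E[\omega_KZ(X)].
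\end{equation}
Subtracting consecutive Poisson equations gives, for $0\le k<N$,
\[
a_{k+1}(\omega_{k+1}-\omega_k)+k(\omega_{k-1}-\omega_k)-(1+a_k-a_{k+1})\omega_k=-1 .
\]
Since $a_k-a_{k+1}=A\binom k{d-1}/\binom Nd$ is nondecreasing, Lemma~\ref{lem_bd} shows that $\omega$ is positive and nonincreasing. By the same lemma, there is a positive nonincreasing $\varphi$ on $\{d,\dots,N-d\}$ with
\[
(N-k-d)\rho_k(\varphi_{k+1}-\varphi_k)+(k-d)(\varphi_{k-1}-\varphi_k)-d(1+\rho_k)\varphi_k=-\omega_k .
\]
Extend $\varphi$ by its end values outside this interval, where $Z$ vanishes. By \eqref{ident},
\begin{align*}
\mathcal L[\varphi_{|x|}Z(x)]
&=\varphi_{k+1}\Bigl((a_k-Z)Z-d\rho_kZ+\frac1d\sum_{i\notin x}z_i^2\Bigr)+(k-d)\varphi_{k-1}Z-(a_k-Z+k)\varphi_kZ\\
&=-\omega_kZ+(\varphi_k-\varphi_{k+1})Z^2+\frac{\varphi_{k+1}}d\sum_{i\notin x}z_i^2 .
\end{align*}
Taking expectations and using \eqref{stein},
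\[
A(B-B_{\rm id})=\E\Bigl[(\varphi_K-\varphi_{K+1})Z(X)^2+\frac{\varphi_{K+1}}d\sum_{i\notin X}z_i(X)^2\Bigr]\ge0 .
\]
Every state has positive probability, so equality forces all $z_i$ to vanish. Then $\tilde\lambda_S=Z(S)=0$ for every $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_exact}(b)]
Below, $c$ denotes positive constants that depend only on $d$ and $\lambda$. Let $T$ be the tangent line to $\nu_d$ at $\pi_1^d$, and let $\Delta_S=\sum_{i\in S}\phi_{S,i}/p_i-T(b_S)$. By \eqref{count} and \eqref{refined},
\begin{equation}\label{slack}
\sum_S\frac{\lambda_S}A\Delta_S=|\nu_d'(\pi_1^d)|\,(B-\pi_1^d),\qquad \Delta_S\ge\nu_d(b_S)-T(b_S)+\sigma_S,
\end{equation}
where $\sigma_S$ is the quantity in \eqref{race} for $(\eta_i)_{i\in S}$. We show that $\Delta_S\ge c\min(1,\lambda_S)$.

By strict convexity and the first sum in $\sigma_S$, there is $\delta=\delta(d,\lambda)\in(0,1)$ such that $\Delta_S\le\delta$ implies $1-b_S\ge c$ and $\psi_i\ge c$ for all $i\in S$. It suffices to treat this case. For $i\in S$ we have $1-p_i\ge\psi_i\ge c$. By \eqref{flow}, $(1-p_i)/(dp_i)\le1+T(0)$ and $D_i(1-p_i)/d\le1$. Thus $p_i\ge c$ and $D_i\le1/c$.

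Fix distinct $i,j\in S$. The product $F$ in \eqref{Qform} is a polynomial in $\eta$ with nonnegative coefficients. By association we may keep only its monomial $\eta_j$, which gives
\[
\beta_i\ge(1-G_j)\prod_{l\in S\setminus\{i,j\}}G_l\cdot\Cov(\eta_i,\eta_j).
\]
All $p_l$ lie in $[c,1-c]$, so $\Delta_S\ge\sigma_S\ge c\Cov(\eta_i,\eta_j)$.

It remains to bound this covariance from below. Write \eqref{rate} as $r_i=\sum_U\kappa_U\eta_U$, with $\kappa_U\ge0$, $\sum_U\kappa_U=D_i$ and $\kappa_{\{j\}}\ge\lambda_S/d^2$. Then
\[
\mathcal L\eta_i=\chi_i-(1+D_i)\eta_i,\qquad \chi_i=\sum_U\kappa_U\max(\eta_i,\eta_U),
\]
and similarly for $j$. From $\E\mathcal L[(\eta_i-p_i)(\eta_j-p_j)]=0$ and association,
\begin{align*}
(2+D_i+D_j)\Cov(\eta_i,\eta_j)&=\Cov(\chi_i,\eta_j)+\Cov(\chi_j,\eta_i)\ge\kappa_{\{j\}}\Cov\bigl(\max(\eta_i,\eta_j),\eta_j\bigr)\\
&=\kappa_{\{j\}}\,p_j\,\Prob(\eta_i=\eta_j=0)\ge\kappa_{\{j\}}\,p_j(1-p_i)(1-p_j).
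\end{align*}
Hence $\Cov(\eta_i,\eta_j)\ge c\lambda_S$, and $\Delta_S\ge c\min(1,\lambda_S)$ in all cases.

At least half of the traffic uses sets with $\lambda_S\ge A/(2M)$. Also $N\le dM$, since every server is used. So \eqref{slack} gives $B-\pi_1^d\ge cN/M$. The last assertion follows from Theorem~\ref{thm_unit}.
\end{proof}

\section{Optimal gradings for general capacities}\label{sec_general}

We begin with a family of gradings whose blocking can be computed. For $\mathbf q\in(0,1)^d$, let
\[
c_j(\mathbf q)=\int_0^1\prod_{l\ne j}\bigl(u+(1-u)q_l\bigr)\,du,\qquad n(\mathbf q)=\sum_{j=1}^d\frac{c_j(\mathbf q)}{\Lambda(q_j)} .
\]
If the servers of a set are independently full with probabilities $q_l$, then $c_j(\mathbf q)$ is the probability that the $j$th one is probed. To see this, probe the servers in decreasing order of independent uniform marks, and condition on the mark $u$ of server $j$.

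\begin{lemma}\label{lem_pools}
Fix $\mathbf q\in(0,1)^d$. Take $d$ disjoint pools, the $j$th with $\lceil Ac_j(\mathbf q)/\Lambda(q_j)\rceil$ servers. Spread the traffic $A$ evenly over the sets that contain one server from each pool. As $A\to\infty$, $N/A\to n(\mathbf q)$ and $B\to q_1\cdots q_d$.
\end{lemma}

The proof is in Section~\ref{sec_proofs}. For $t>0$, define
\[
V_{C,d}(t)=\inf\bigl\{\E[q_1\cdots q_d]:\ \E\,n(\mathbf q)<t\bigr\},
\]
where $\mathbf q$ ranges over random elements of $(0,1)^d$ with finitely many values. Since $n(\mathbf q)\to0$ as $\mathbf q\to(1,\dots,1)$, this function is finite. It is convex and nonincreasing. Disjoint unions of the gradings of Lemma~\ref{lem_pools} show that
\begin{equation}\label{upper}
B^*_{C,d}(\lambda)\le V_{C,d}(1/\lambda).
\end{equation}

\subsection{The exact infimum for $d=2$}

\begin{theorem}\label{thm_two}
For every $C\ge1$ and $\lambda>0$, $B^*_{C,2}(\lambda)=V_{C,2}(1/\lambda)$. That is,
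\[
B^*_{C,2}(\lambda)=\inf\Bigl\{\E[q_1q_2]:\ \E\Bigl[\frac{1+q_2}{2\Lambda(q_1)}+\frac{1+q_1}{2\Lambda(q_2)}\Bigr]<\frac1\lambda\Bigr\}.
\]
In particular, the infimum over all finite weighted graphs is approached by disjoint unions of complete bipartite graphs.
\end{theorem}

\begin{proof}
By \eqref{upper}, only the lower bound is needed. Write $V=V_{C,2}$, let $-\theta\le0$ be a subgradient of $V$ at $1/\lambda$, and put $\kappa=V(1/\lambda)+\theta/\lambda$. Since $V(t)\le q_1q_2$ for $t>n(\mathbf q)$, we have $q_1q_2+\theta n(\mathbf q)\ge\kappa$ for all $\mathbf q$. If $\theta=0$, this gives $V(1/\lambda)=0$ and there is nothing to prove. Let $\theta>0$ and set
\[
u(q)=1-q-\frac\theta{\Lambda(q)}=\frac{Y(\Lambda(q))-\theta}{\Lambda(q)} .
\]
The inequality $q_1q_2+\theta n(\mathbf q)\ge\kappa$ can be written as
\begin{equation}\label{dual}
\frac{1+q_2}2\,u(q_1)+\frac{1+q_1}2\,u(q_2)\le1-\kappa .
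\end{equation}

It remains true with $u^+=\max(u,0)$ in place of $u$. If $\theta\ge C$, then $u^+\equiv0$, and $\kappa\le1$ follows by letting $\mathbf q\to(1,1)$. If $\theta<C$, then $u$ has a single zero $q_0$, and is negative before it and positive after it. In that case apply \eqref{dual} to the numbers $\max(q_j,q_0)$. This replaces $u(q_j)$ by $u^+(q_j)$ and can only increase the coefficients.

Now consider a $2$-grading with $A\ge N\lambda$. By Lemma~\ref{lem_server} and \eqref{rate},
\[
y_i-\theta\le R_i(1-q_i)-\frac{\theta R_i}{\Lambda(q_i)}\le R_i\,u^+(q_i),\qquad
R_i=\sum_j\lambda_{\{i,j\}}\frac{1+p_j}2\le\sum_j\lambda_{\{i,j\}}\frac{1+q_j}2 .
\]
We sum over $i$ and apply \eqref{dual}, with $u^+$, to each edge. This yields $A(1-B)-\theta N\le A(1-\kappa)$. Therefore $B\ge\kappa-\theta N/A\ge V(1/\lambda)$.
\end{proof}

\subsection{The large-capacity regime}

For $x,m\ge1$, define
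\[
J(x)=\log x+\frac1x-1,\qquad J_d(m)=\max\Bigl\{\sum_{j=1}^dJ(x_j):\ x_j\ge1,\ \frac1d\sum_{j=1}^dx_j=m\Bigr\}.
\]
Both functions are continuous and nondecreasing. By Stirling's formula,
\begin{equation}\label{stirling}
Erl_C(C/x)\ge\frac{e^{-CJ(x)}}{e\sqrt C}\quad(x\ge1),\qquad Erl_C(C/x)=e^{-CJ(x)+o(C)}\quad(x>1\text{ fixed}).
\end{equation}

\begin{theorem}\label{thm_exp}
Fix $d\ge2$ and $m>1$, and let $\lambda=C/m$. Then
\[
\lim_{C\to\infty}-\frac1C\log B^*_{C,d}(\lambda)=J_d(m),\qquad \lim_{C\to\infty}-\frac1C\log\pi_C^d=dJ(m).
\]
The two exponents are equal if $m\ge4$, and $J_d(m)>dJ(m)$ if $m<2$. If $m\le1+1/d$, then $J_d(m)=J(1+d(m-1))$, and $J_d(m)/(dJ(m))\to d$ as $m\downarrow1$.
\end{theorem}

\begin{proof}
\emph{Uniform sampling.} Take $\varepsilon>0$ with $g(\varepsilon)<m$. For large $C$ we have $Erl_C(\lambda g(\varepsilon))<\varepsilon$, so $\pi_C\le\varepsilon$ by uniqueness in \eqref{fp}. Then $Erl_C(\lambda)\le\pi_C\le Erl_C(\lambda g(\varepsilon))$. The second limit follows from \eqref{stirling} on letting $\varepsilon\to0$.

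\emph{Upper bound on $B^*$.} Take $x_j>1$ with $\sum_jx_j<dm$, and let $q_j=Erl_C(C/x_j)$. Then $\mathbf q\to\mathbf 0$, so $c_j(\mathbf q)\to1/d$ and $Cn(\mathbf q)\to\frac1d\sum_jx_j<m$. For large $C$, \eqref{upper} gives
\[
B^*_{C,d}(\lambda)\le\prod_jq_j=\exp\Bigl(-C\sum_jJ(x_j)+o(C)\Bigr).
\]
The sum can be made arbitrarily close to $J_d(m)$.

\emph{Lower bound on $B^*$.} Consider any $d$-grading with $C\ge2$ and $A\ge N\lambda$. Put $x_i=C/y_i\ge1$ and $x_i'=1+(1-p_i)(x_i-1)$. From $D_i/d\le r_i\le D_i$ we get $q_i\le dp_i$. By Lemma~\ref{lem_server} and $R_i\ge y_i$, it follows that $p_i\ge Erl_C(y_i)/d$. We claim that
\begin{equation}\label{plow}
p_i\ge\frac{e^{-CJ(x_i')}}{de^3C}.
\end{equation}
This is clear if $p_i\ge1/C$. Otherwise $x_i\ge x_i'\ge(1-1/C)x_i$. Since $J'(x)\le1/x$, we get $CJ(x_i)\le CJ(x_i')+2$, and \eqref{plow} follows from \eqref{stirling}.

Let $m_S=\frac1d\sum_{i\in S}x_i'$. By association and \eqref{plow},
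\[
b_S\ge\prod_{i\in S}p_i\ge(de^3C)^{-d}e^{-CJ_d(m_S)}.
\]
On the other hand, by \eqref{flow},
\[
NC-A(1-B)=\sum_iy_i(x_i-1)=\sum_S\lambda_S\sum_{i\in S}\phi_{S,i}(x_i-1)\ge\sum_S\lambda_S(m_S-1).
\]
Since $NC\le mA$, the traffic-weighted mean of $m_S$ is at most $m+B$. Fix $\varepsilon>0$. If $B\le\varepsilon$, Markov's inequality shows that a fraction at least $\varepsilon/(m+2\varepsilon)$ of the traffic has $m_S\le m+2\varepsilon$. Hence, whether or not $B\le\varepsilon$,
\[
B\ge\frac{\varepsilon}{m+2\varepsilon}\,(de^3C)^{-d}\,e^{-CJ_d(m+2\varepsilon)} .
\]
This bound does not depend on the grading. Letting $C\to\infty$ and then $\varepsilon\to0$ proves the first limit.

\emph{The exponents.} We have $J(1)=J'(1)=0$ and $J''(x)=(2-x)/x^3$. If $m<2$, then $J$ is strictly convex near $m$, so the point $(m,\dots,m)$ is not a maximizer. If $m\le1+1/d$, all feasible $x_j$ lie in $[1,2]$, and the maximum is attained at a vertex. The limit of the ratio follows from $J(1+t)\sim t^2/2$.

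The tangent to $J$ at $m$ takes the value $J(m)-(m-1)J'(m)$ at $1$. This value increases for $m\ge2$, and equals $\log4-21/16>0$ at $m=4$. So for $m\ge4$ the tangent lies above $J$ at $1$ and, by concavity, on $[2,\infty)$. By convexity it also lies above $J$ on $[1,2]$. Hence $J_d(m)=dJ(m)$.
\end{proof}

\section{Numerics}\label{sec_num}

Uniform retrial-of-$\tilde d$ has exponent $\tilde dJ(m)$. The ratio $J_d(m)/J(m)$ is therefore the number of uniform probes that matches the exponent of the best $d$-gradings. Table~\ref{tab} evaluates it from the closed form in Theorem~\ref{thm_exp}. For example, at $80\%$ utilization, two probes into pools of suitable sizes give a larger exponent than three uniform probes. These values describe the limit $C\to\infty$ and are not estimates for a given capacity.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
$m$ & $\lambda/C$ & $d=2$ & $d=3$ & $d=4$\\
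\hline
$1.25$ & $0.800$ & $3.12$ & $5.66$ & $8.35$\\
$1.10$ & $0.909$ & $3.56$ & $7.18$ & $11.53$\\
$\downarrow1$ & $\uparrow1$ & $4$ & $9$ & $16$\\
\hline
\end{tabular}
\caption{Equivalent number of uniform probes, $J_d(m)/J(m)$.}\label{tab}
\end{table}

\section{Additional proofs}\label{sec_proofs}

\subsection{Proofs for Section~\ref{sec_assoc}}

We use the following coupling. Start two copies of the chain from $x$ and $x+e_i$. Give them the same arrivals and probe sequences, and the same departures except for the extra job. An arrival is treated differently in the two copies only if it joins $i$ in the first while $i$ is full in the second. The extra job then moves to another server or disappears. It also leaves at rate $1$. So the second copy always equals the first plus at most one job, and the copies differ at time $t$ with probability at most $e^{-t}$.

\begin{proof}[Proof of Lemma~\ref{lem_assoc}]
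The coupling shows that the semigroup $P_t$ maps nondecreasing functions to nondecreasing functions. Harris' theorem \cite{Harris} states that a Markov chain on a finite partially ordered set which has this property, and which jumps only between comparable states, preserves association. Our chain changes one coordinate at a time. A point mass is associated, so the law at time $t$ from the empty state is associated. So is its limit as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_server}]
Let $F_k=\Prob(X_i\le k)$ and $m_k=\E[X_i\mid X_i\le k]$. By \eqref{balance} and association, for $1\le k\le C$,
\[
m_kF_k=\E[r_i(X);X_i\le k-1]\le R_iF_{k-1}.
\]
For $k=C$ this says $y_i\le R_i(1-p_i)$, that is, $p_i\le q_i$. Next, $m_k=k-(k-m_{k-1})F_{k-1}/F_k$. Inserting $F_{k-1}/F_k\ge m_k/R_i$ gives
\[
m_k\le\frac{kR_i}{R_i+k-m_{k-1}},\qquad m_0=0 .
\]
The right side increases with $m_{k-1}$. For a server fed at the constant rate $R_i$, all these inequalities are equalities. By induction, $y_i=m_C\le Y(R_i)$.
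\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_var}]
This is the usual passage from contraction to a variance bound; compare \cite{Ollivier}. By the coupling, a jump changes $P_tf$ by at most $e^{-t}$. The stationary mean of the total jump rate is $2\sum_iy_i$. Writing $\mathcal L(x,x')$ for the jump rates, stationarity gives
\[
-\frac{d}{dt}\E[(P_tf(X))^2]=\E\sum_{x'\ne X}\mathcal L(X,x')\bigl(P_tf(x')-P_tf(X)\bigr)^2\le2e^{-2t}\sum_iy_i .
\]
Integrating over $t\ge0$ proves the lemma.
\end{proof}

\subsection{Proofs for Sections~\ref{sec_unit} and~\ref{sec_general}}

\begin{proof}[Proof of Lemma~\ref{lem_bd}]
The linear system is strictly diagonally dominant, so it has a unique solution. If $K_t$ is the birth--death chain with rates $\alpha$ and $\delta$, this solution is
\[
u_k=\E_k\int_0^\infty f_{K_t}\exp\Bigl(-\int_0^t\kappa_{K_s}\,ds\Bigr)dt>0 .
\]
Chains started at $k$ and $k+1$ can be coupled so that they stay ordered. Hence $u_k\ge u_{k+1}$.
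\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_pools}]
The limit of $N/A$ is immediate. Let $N_j$ be the size of pool $j$ and $\xi_j$ its fraction of full servers. By Lemma~\ref{lem_var}, $\Var\xi_j\le A/N_j^2\to0$. A server $i$ of pool $j$ is probed at rate $r_i(X)=(A/N_j)\,c_j(\boldsymbol\xi)$, and $B=\E\prod_j\xi_j$.

The servers of a pool have a common marginal law. Pass to a subsequence along which these $d$ laws converge, and let $s_j=\lim\E\xi_j$. Then $\boldsymbol\xi\to\mathbf s$ in probability, so the bounded rate $r_i(X)$ converges to a constant. By \eqref{balance}, the limit laws are truncated Poisson, and
\[
s_j=Erl_C\Bigl(\Lambda(q_j)\,\frac{c_j(\mathbf s)}{c_j(\mathbf q)}\Bigr),\qquad 1\le j\le d .
\]
The right side defines a nondecreasing map of $[0,1]^d$ into $(0,1)^d$, and $\mathbf q$ is also a fixed point of it. Every fixed point $\mathbf s$ satisfies
\[
\sum_j\frac{c_j(\mathbf q)}{\Lambda(q_j)}\,Y(\Lambda(s_j))=\sum_j(1-s_j)\,c_j(\mathbf s)=1-\prod_js_j .
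\]
The left side increases strictly in each $s_j$, and the right side decreases. Hence the least and the greatest fixed points, which exist by Tarski's theorem, coincide. So $\mathbf s=\mathbf q$ along every such subsequence, and $B\to q_1\cdots q_d$.
\end{proof}

\end{document}
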